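# WHEN KULLBACK–LEIBLER IDENTIFICATION GIVES POSTERIOR CONSISTENCY IN BAYESIAN QUANTILE REGRESSION: SHARP CONDITIONS ON THE ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Bayesian quantile regression with the asymmetric Laplace likelihood is usually justified by noting that the Kullback–Leibler divergence is smallest at the true parameter. We ask for which error distributions $F$ this is enough, in the sense that the posterior is almost surely consistent under every non-random design whose accumulated divergence identifies the parameter. The errors $Z_i$ are i.i.d. with unique $\tau^{th}$ quantile $0$. The dimension $p\ge2$ and the working scale are fixed, and the prior density is bounded, and bounded away from zero near the truth.

The answer ties the tails of $F$ to its shape at the quantile. Suppose $|F(s)-\tau|$ has order $|s|^{\alpha_+}$ just right of $0$ and $|s|^{\alpha_-}$ just left of it. Then the property holds if and only if $\alpha_+=\alpha_-=\alpha\le1$ and either $\alpha>0$ and $P(|Z|>t)=O(t^{-\alpha})$, or $\alpha=0$ and $E(\log^+|Z|)^p<\infty$. For arbitrary $F$, at least linear growth and a doubling condition at the quantile are necessary. When these hold we find the critical moment, so they are also sufficient if $F$ has all moments. Consistency can fail even for bounded covariates and bounded errors whose density is bounded below. For bounded covariates and at least linear growth, it suffices that the smallest design eigenvalue grow faster than $\log\log n$, and this rate cannot be lowered.

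*Key words and phrases.* Asymmetric Laplace density, doubling condition, fixed design, misspecification, quantile regression, strong consistency.

## 1. Introduction

Consider the model
$$Y_i=x_i^T\beta_0+Z_i,\qquad i=1,2,\dots,\tag{1.1}$$
where the $x_i\in\mathbb R^p$ are non-random and the errors $Z_i$ are independent with $\tau^{th}$ quantile $0$. The estimator of Koenker and Bassett (1978) minimizes $\sum_i\rho(Y_i-x_i^T\beta)$, where $\rho(u)=u(\tau-I_{u\le0})$. Its Bayesian counterpart, due to Yu and Moyeed (2001), uses the asymmetric Laplace density (ALD)
$$f_{\beta,i}(y)=\sigma^{-1}\tau(1-\tau)\exp\{-\rho(y-x_i^T\beta)/\sigma\}\tag{1.2}$$
as a working likelihood.

Sriram, Ramamoorthi and Ghosh (2011) proved that the resulting posterior is almost surely consistent even when (1.2) is wrong. They need no error density. They do assume bounded covariates, a moment condition, and that a positive fraction of the observations is informative about each direction. They attribute the result to the fact that $\beta_0$ minimizes the Kullback–Leibler divergence, as in the theory of Berk (1966). For non-random covariates, the natural form of this property is
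$$\sum_{i=1}^\infty E\log\frac{f_{\beta_0,i}(Y_i)}{f_{\beta,i}(Y_i)}=\infty\qquad\text{for every }\beta\ne\beta_0.\tag{1.3}$$

We call a design *identifying* if (1.3) holds. We call a distribution $F$ *safe in dimension $p$* if, for i.i.d. errors from $F$, the posterior is almost surely consistent under every identifying design in $\mathbb R^p$. This paper asks which distributions are safe. When $F$ behaves like a power on each side of its quantile, the answer is as follows.

| Behaviour of $F(s)-\tau$ near $0$ | Condition for safety in dimension $p\ge2$ |
|---|---|
| Exponent $1$ on both sides | $P(\lvert Z\rvert>t)=O(1/t)$ |
| Exponent $\alpha\in(0,1)$ on both sides | $P(\lvert Z\rvert>t)=O(t^{-\alpha})$ |
| A jump, with $F(0-)<\tau<F(0)$ | $E(\log^+\lvert Z\rvert)^p<\infty$ |
| Exponent above $1$ on some side | Never safe |
| Different exponents on the two sides | Never safe |

Each condition is necessary and sufficient. Theorem 2.3 treats distributions of arbitrary shape. The last row is perhaps the least expected: moving the errors closer to the quantile on one side only can destroy consistency.

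The closest classical result is that of Lai, Robbins and Wei (1979). For errors of finite variance, least squares is strongly consistent once the smallest eigenvalue of $S_n=\sum_{i\le n}x_ix_i^T$ diverges. Chen, Hu and Ying (1999) study the same condition for generalized linear models with bounded covariates. For convex M-estimators with regular errors, weak consistency under this condition is due to Zhao, Rao and Chen (1993); see also Chen, Zhao and Wu (1993). The strong consistency theorems of Zhao (2002) and Wang and Hu (2015) require the largest leverage to decay like a power of $n$. Knight (1998) derives limit laws for irregular errors under well-behaved designs. On the Bayesian side, Ramamoorthi, Sriram and Martin (2015) give general sufficient conditions under misspecification. Sriram and Ramamoorthi (2018) obtain the $\sqrt n$ rate when all eigenvalues of $S_n$ have order $n$.

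From Lai, Robbins and Wei we take the idea of induction on the dimension. Their argument relies on the linearity of least squares. Ours uses a maximal inequality for constrained minima of convex criteria, which rests on a deterministic covering lemma.

Section 2 contains the main results and Section 3 gives examples. Section 4 treats bounded covariates and Section 5 concludes. The lemmas are proved in the appendix.

## 2. Theoretical Results

Fix $\tau\in(0,1)$ and $\sigma>0$, and put $\bar\tau=\min(\tau,1-\tau)$. The $x_i$ are assumed to span $\mathbb R^p$. An intercept is allowed but not required. By translation we take $\beta_0=0$. Let $F_i$ be the distribution function of $Z_i$, and define
$$\psi_i(s)=I_{Z_i\le s}-\tau,\qquad \ell_i(b)=\rho(Z_i-b)-\rho(Z_i)=\int_0^b\psi_i(s)\,ds .$$
Each $\ell_i$ is convex and 1-Lipschitz. For a set $I$ of indices let $L_I(\beta)=\sum_{i\in I}\ell_i(x_i^T\beta)$, and write $L_n=L_{[1,n]}$. The posterior is
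$$\Pi_n(d\beta)\propto e^{-L_n(\beta)/\sigma}\pi(\beta)\,d\beta.$$
It is *consistent* along a sample sequence if $\Pi_n(U)\to1$ for every neighbourhood $U$ of $0$. The following assumption is in force throughout.

**(A.1)** The prior density $\pi$ is bounded, and is bounded away from zero near $\beta_0$. It may be improper.

The posterior is then proper for all large $n$. Our first lemma relates it to the sets $\mathcal N_n(r)=\{\beta:L_n(\beta)\le\min L_n+r\}$. Note that $\mathcal N_n(0)$ is the set of Koenker–Bassett estimates.

**Lemma 2.1.** *The following hold along every sample sequence.*

*(a) If $\sup\{\|\beta\|:\beta\in\mathcal N_n(r)\}\to0$ for every $r$, then the posterior is consistent.*

*(b) Let $\pi$ be bounded below on $U=\{\|\beta\|\le\varrho\}$. If some $z\in U$ has $\|z\|\ge\varrho/2$ and $L_n(z)\le\min_UL_n+w$, then $\Pi_n(\|\beta\|\ge\varrho/8)\ge ce^{-w/\sigma}\Pi_n(U)$. Here $c>0$ depends only on $p,\pi,\varrho$.*

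*(c) If the posterior is consistent, then every choice of Koenker–Bassett estimates tends to $0$.*

### 2.1 Sufficient conditions

In this subsection the errors need not be identically distributed. We describe their shape at the quantile by a non-decreasing function $\gamma:(0,\infty)\to(0,1]$.

**(A.2)** For some $c_0\in(0,1]$, all $i$ and all $s\ne0$,
$$c_0\gamma(|s|)\le\operatorname{sign}(s)\{F_i(s)-\tau\}\le\gamma(|s|),\qquad \gamma(|s|)\ge c_0\min(|s|,1).$$

**(A.3)** One of the following holds.

(a) For some $\alpha>0$ and $C_0$, and all $t\ge1$, $s>0$ and $i$, we have $\gamma(ts)\le C_0t^\alpha\gamma(s)$ and $P(|Z_i|>t)\le C_0t^{-\alpha}$.

(b) $\gamma\equiv1$, and all $|Z_i|$ are stochastically dominated by a variable $W\ge1$ with $E(\log W)^p<\infty$. In this case we put $\alpha=0$.

The constants $c,C$ below depend only on $p$, $\tau$, the constants in these assumptions, and $\varepsilon$ where it appears. **They do not depend on the design.**

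Let $\phi(b)=\int_0^{|b|}\gamma$, $Q_I(\beta)=\sum_{i\in I}\phi(x_i^T\beta)$ and $Q_n=Q_{[1,n]}$. The function $\phi$ is even and convex. For $t\ge1$ and $b\ne0$, the assumptions give
$$t\phi(b)\le\phi(tb)\le Ct^{1+\alpha}\phi(b),\qquad \phi(b)\ge c|b|\gamma(|b|),\qquad \phi(b)\ge c\min(b^2,|b|).\tag{2.1}$$
They also give $c_0Q_I\le EL_I\le Q_I$. Hence a design is identifying exactly when $Q_n(h)\to\infty$ for all $h\ne0$.

Our probability bounds are stated in terms of
$$H_0(A)=\begin{cases}A^{-\alpha}&\text{under (A.3)(a)},\\ E\min(1,W/A)&\text{under (A.3)(b)},\end{cases}\qquad H_d(A)=\sum_{j\ge0}H_{d-1}(2^jA).$$
Since $H_p(A)=\sum_j\binom{j+p-1}{p-1}H_0(2^jA)$, in both cases $H_p$ is finite and $H_p(A)\to0$ as $A\to\infty$. Each $H_d$ is non-increasing, $H_{d-1}\le H_d$, and multiplying the argument by a constant changes $H_d$ by at most a constant factor. A bound $CH_d(A)$ on a probability is trivial for $A\le1$, so we may always assume $A\ge1$.

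We need two probabilistic lemmas. The first concerns a single sample size.

**Lemma 2.2.** *Assume (A.2) and (A.3). Let $I$ be finite and let $A,\varepsilon>0$. With probability at least $1-CH_0(A)$, we have $|L_I-EL_I|\le\varepsilon A$ everywhere on $\{Q_I\le A\}$.*

**Lemma 2.3.** *Let $a_i,\theta_i$ be constants with $\sum a_i^2\le1$, and let $t>0$. For any independent errors, with probability at least $1-e^{-2t^2}$,*
$$\sup_{n,\beta}\Big|\sum_{i\le n}a_i\{I_{Z_i\le x_i^T\beta+\theta_i}-F_i(x_i^T\beta+\theta_i)\}\Big|\le C+t,$$
*where $C$ depends only on $p$.*

Some directions may be learned far faster than others, so a union bound over sample sizes is too costly. The next lemma replaces it by a union bound in which each observation is counted at most $p$ times.

**Lemma 2.4.** *Assume (A.3)(a). Let $x_1,\dots,x_N\in\mathbb R^d$ with $d\le p$, let $w_i\ge0$, and put*
$$O_J(\beta)=\sum_{i\in J}w_i\,\phi(x_i^T\beta)^{\alpha/(1+\alpha)}.$$
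*For each $t>0$ there is a family $\mathcal J$ of intervals of $\{1,\dots,N\}$, with no index in more than $d$ of them, such that the following holds for all $n\le N$ and all $\beta$. If $O_J(\beta)\le t$ for every $J\in\mathcal J$ contained in $[1,n]$, then $O_{[1,n]}(\beta)\le Ct$.*

By a *body* we mean a compact, convex, symmetric neighbourhood $K$ of $0$. We write $\|\cdot\|_K$ for the norm with unit ball $K$.

**Proposition 2.1.** *Assume (A.2) and (A.3), and take any design in $\mathbb R^d$, $d\le p$. Let $K$ be a body and let $A>0$. Each of the following holds with probability at least $1-CH_d(A)$.*

*(a) For given $\varepsilon\in(0,1)$, we have $\min_{\varepsilon K}L_n\le\min_KL_n+\varepsilon A$ for all $n$.*

*(b) Let $m$ be given, and let $V$ be a closed, convex, symmetric set such that $V\cap\{Q_m\le A\}$ is a body. For all $n\ge m$, every $\beta\in V$ with $Q_m(\beta)\ge A$ satisfies $L_n(\beta)\ge\inf_VL_n+c_0A/2$.*

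*(c) Let $a_i$ be given constants with $\sum\phi(a_i)\le A$. For all $n$ and every minimizer $z$ of $L_n$ over $K$,*
$$\sum_{i\le n}\{\ell_i(x_i^Tz+a_i)-\ell_i(x_i^Tz)\}\le C_1A.$$

*The constants $C$ and $C_1$ do not depend on $K,V,A,m$ or $(a_i)$.*

*Proof.* It is enough to treat a finite design of length $N$, with bounds free of $N$. We use induction on $d$. Part (a) is trivial for $d=0$.

*Step 1: (a) implies (b) in the same dimension.* Put $K'=V\cap\{Q_m\le A\}$ and $\varepsilon_0=c_0/8$. Suppose that
$$|L_m-EL_m|\le\varepsilon_0A\ \text{ on }K',\qquad \min_{\varepsilon_0K'}L_{(m,n]}\le\min_{K'}L_{(m,n]}+\varepsilon_0A.\tag{2.2}$$
Let $z$ minimize $L_{(m,n]}$ over $\varepsilon_0K'$. Then $Q_m(z)\le\varepsilon_0A$, so $L_m(z)\le2\varepsilon_0A$. If $\beta\in V$ and $Q_m(\beta)=A$, then $L_m(\beta)\ge(c_0-\varepsilon_0)A$. Hence
$$L_n(\beta)-L_n(z)\ge(c_0-4\varepsilon_0)A=c_0A/2.$$
Convexity along segments from $z$ extends this to all $\beta\in V$ with $Q_m(\beta)\ge A$. By Lemma 2.2, and by (a) for the observations after $m$, (2.2) holds for all $n\ge m$ with the required probability.

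*Step 2: (b) implies (c) in the same dimension.* Under (A.3)(b) the sum in (c) is at most $\sum|a_i|\le A$. So assume (A.3)(a), and put $\theta=1/(1+\alpha)$ and $b_i=x_i^Tz$.

The terms with $|a_i|>1$ contribute at most $CA$, by (2.1). The remaining $a_i$ satisfy $\sum a_i^2\le CA$, and by convexity their terms are at most $a_i\psi_i(b_i+a_i)$. Apply Lemma 2.3 with $t=\sqrt A$. Outside an event of probability $e^{-2A}$, the sum in (c) is at most
$$CA+\sum_{i\le n}|a_i|\gamma(|a_i|+|b_i|),$$
simultaneously for all $n$ and $z$.

If $|b|\le|a|$, then $|a|\gamma(|a|+|b|)\le C\phi(a)$. If $|b|>|a|$, the same quantity is at most $C|a/b|\phi(b)$, and (2.1) gives $|a/b|\le C\{\phi(a)/\phi(b)\}^\theta$. The sum is therefore at most $CA+CO_{[1,n]}(z)$, where $O$ is defined as in Lemma 2.4 with $w_i=\phi(a_i)^\theta$.

Take the family $\mathcal J$ of that lemma with $t=A$. For $J\in\mathcal J$ let $q_J=\sum_{i\in J}\phi(a_i)$ and $m_J=\max J$. Intervals with $q_J=0$ can be ignored. By Hölder's inequality, $O_J(z)\le q_J^\theta Q_{m_J}(z)^{1-\theta}$. This is at most $A$ whenever
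$$Q_{m_J}(z)\le A_J:=A(A/q_J)^{1/\alpha}.$$
By (b) with $V=K$, the last inequality holds for all $n\ge m_J$ and all minimizers $z$, except with probability $CA_J^{-\alpha}=CA^{-\alpha}q_J/A$. Since $\sum_Jq_J\le dA$, these probabilities add up to at most $CA^{-\alpha}$. Outside the exceptional events, Lemma 2.4 gives $O_{[1,n]}(z)\le CA$.

*Step 3: designs with a weak direction.* Suppose the proposition holds in dimension $d-1$. We claim that for each $\varepsilon$ there is $\eta(\varepsilon)>0$ with the following property. If some $h$ has $\|h\|_K\ge1$ and $Q_N(h)\le\eta(\varepsilon)A$, then (a) fails with probability at most $CH_{d-1}(A)$.

Shrink $h$ so that $\|h\|_K=1$. Choose a linear functional $f$ with $f(h)=1$ and $|f|\le1$ on $K$. Then $K_0=2K\cap\ker f$ is a body in a space of dimension $d-1$. Let $z_n$ minimize $L_n$ over $K_0$. In that space apply (c) at level $\eta A$ with $a_i=\pm x_i^Th$, and apply (a) with $\varepsilon/2$. With the stated probability, for all $n$,
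$$L_n(z_n\pm h)\le L_n(z_n)+C_1\eta A,\qquad \min_{\varepsilon K}L_n\le L_n(z_n)+\varepsilon A/2.$$

Write $\beta\in K$ as $sh+\beta'$, with $|s|\le1$ and $\beta'\in K_0$. The midpoint of $\beta$ and $z_n-sh$ lies in $K_0$. Convexity therefore gives
$$L_n(\beta)\ge2L_n(z_n)-L_n(z_n-sh)\ge L_n(z_n)-C_1\eta A.$$
The claim follows with $\eta=\varepsilon/(2C_1)$.

*Step 4: general designs.* Let $q_n=\min\{Q_n(h):\|h\|_K=\varepsilon\}$, which is non-decreasing in $n$. By (2.1), there is $\eta_1>0$ such that one application of Step 3 covers all $n$ with $q_n\le\eta_1A$. Put $\eta_0=\eta(\varepsilon_0)$, and divide the other indices into stages
$$\{n:\ \eta_1A(1+\eta_0)^s<q_n\le\eta_1A(1+\eta_0)^{s+1}\},\qquad s\ge0.$$

Consider a non-empty stage $[m,m']$. Put $B=q_m$ and $K'=\{Q_m\le B\}$, which is a body contained in $\varepsilon K$. Let $h$ attain $q_{m'}$. Then $Q_m(h)\ge B$, so that
$$\|h\|_{K'}\ge1,\qquad Q_{(m,m']}(h)\le q_{m'}-B\le\eta_0B.$$
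Thus Step 3 applies to the observations in $(m,m']$, with body $K'$ and level $B$. Together with Lemma 2.2, it gives (2.2) at level $B$ for all $n$ in the stage, except with probability $CH_{d-1}(B)$.

The argument of Step 1, with $V=\mathbb R^d$, then places the global minimum of $L_n$ in $K'\subset\varepsilon K$. So the inequality in (a) holds throughout the stage. Finally,
$$\sum_sH_{d-1}\big(\eta_1A(1+\eta_0)^s\big)\le CH_d(A),$$
which proves (a) in dimension $d$. □

**Theorem 2.1.** *Assume (A.1)–(A.3). If the design is identifying, then almost surely the posterior is consistent and all Koenker–Bassett estimates tend to $\beta_0$. If it is not identifying, then almost surely the posterior is inconsistent.*

*Proof.* Suppose the design is identifying, and fix $\varrho>0$. By monotonicity and compactness, $A_m=\min_{\|\beta\|=\varrho}Q_m(\beta)\to\infty$. Apply Proposition 2.1(b) with $V=\mathbb R^p$ and $A=A_m$. With probability at least $1-CH_p(A_m)$,
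$$\mathcal N_n(c_0A_m/4)\subset\{\|\beta\|<\varrho\}\qquad\text{for all }n\ge m.$$
Letting $m\to\infty$ shows that the hypothesis of Lemma 2.1(a) holds almost surely.

Now suppose the design is not identifying, and take $U$ as in Lemma 2.1(b). By (2.1), some $h$ with $\|h\|=\varrho/2$ has $\sum\phi(x_i^Th)<\infty$. Let $z_n$ minimize $L_n$ over $U$. Letting $A\to\infty$ in Proposition 2.1(c) shows that
$$\sup_n\{L_n(z_n\pm h)-L_n(z_n)\}<\infty\quad\text{almost surely}.$$
One of $z_n$, $z_n+h$ and $z_n-h$ has norm in $[\varrho/2,\varrho]$. Lemma 2.1(b) now rules out consistency. □

### 2.2 Necessary conditions and the characterization

Now let the errors be i.i.d. copies of $Z\sim F$. Put $g(s)=|F(s)-\tau|$. We assume only that the quantile is unique, so that $g(s)>0$ for $s\ne0$. Define the *doubling function*
$$D(t)=\sup_{s\ne0}\frac{g(-ts)}{g(s)}\in[1,\infty],\qquad t\ge1.$$
It is non-decreasing. Applying the definition three times gives
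$$D(\lambda t)\le D(1)D(\lambda)D(t).\tag{2.3}$$
In particular, $D$ is finite everywhere if $D(2)<\infty$. Consider the following conditions.

**(N.1)** $\inf_{0<|s|\le1}g(s)/|s|>0$.

**(N.2)** $D(2)<\infty$ and $\sup_{t\ge1}D(t)P(|Z|>t)<\infty$.

**(N.3)** $E(\log^+|Z|)^p<\infty$.

**Theorem 2.2.** *Let $p\ge2$, and suppose one of (N.1)–(N.3) fails. Then there is an identifying design in $\mathbb R^p$, with $\lambda_{\min}(S_n)\to\infty$, under which the posterior and the Koenker–Bassett estimator are almost surely inconsistent. The same design works for every $\sigma$ and every prior satisfying (A.1).*

*Proof.* By Lemma 2.1(c), it is enough to arrange that almost surely, for infinitely many $n$, $L_n$ has no minimizer in $(-1,1)^p$. We use the following fact about a convex function with a selection $\psi$ of subgradients. Its derivative at $b$ in direction $+1$ is at most $\psi(b')$ for any $b'>b$. Its derivative in direction $-1$ is at most $-\psi(b')$ for any $b'<b$.

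The designs are built in stages $k=1,2,\dots$. In the first two cases each stage begins with the unit vectors $e_1,\dots,e_p$. This ensures (1.3) and $\lambda_{\min}(S_n)\to\infty$.

*Case 1: (N.1) fails.* At stage $k$, let $B$ be the sum of the $|x_{i1}|$ so far, and let $G=k(B+2)$. Choose $0<|s|\le1$ with $g(s)\le|s|/G^2$. Append $\lceil G^2/s^2\rceil$ copies of $se_1$.

At any point with $\beta_1<1$, the derivative of $L_n$ in direction $e_1$ is at most $B+s\sum\psi_i(s)$, where the sum is over the new observations. The random term has mean at most $2$ and standard deviation of order $G$. By the central limit theorem, the bound is negative with probability tending to $1/2$. These events are independent across stages, so infinitely many of them occur.

*Case 2: (N.1) holds and (N.2) fails.* We use two kinds of observations. A rare event among the *triggers* pulls $\beta_1$ slightly away from zero. The *levers* convert this into a large movement of $\beta_2$.

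At stage $k$, let $B$ be the sum of the $|x_{i2}|$ so far, and let $G=B+3k+3$. For any $R$ we can find an integer $m$, a number $u_0>0$, a sign $\epsilon'$ and $s\ne0$ such that
$$t:=\frac{\bar\tau mu_0}{4G}\ge1,\qquad q\,\frac{g(-ts)}{g(s)}\ge R,\qquad\text{where }q:=P(\epsilon'Z>u_0)^m.\tag{2.4}$$
Indeed, if $D(2)=\infty$, then $Z$ is not identically zero. Fix $u_0,\epsilon',m$ with $q>0$ and $t\ge2$, and then choose $s$. If $D(2)<\infty$, take $m=1$. By (2.3), $D(t)$ is at least a constant multiple of $D(u_0)$ for fixed $G$, and $D(u_0)P(|Z|>u_0)$ is unbounded.

Take $R\ge4kG$, and so large that (2.4) forces $|s|\le1$. Put
$$a=\frac{|s|}2,\quad\epsilon=-\operatorname{sign}(s),\quad\kappa=\frac{\bar\tau ma}G,\quad M=\Big\lceil\frac G{a\,g(-ts)}\Big\rceil,\quad J=\Big\lceil\frac kq\Big\rceil.$$
Then $G\le Ma\,g(-ts)\le2G$ and $JMa\,g(s)\le4kG/R\le1$. By (N.1), $JMa^2\le C$.

The stage has $J$ rounds. Each round consists of $M$ levers with covariate $\epsilon(\kappa Te_1-ae_2)$, followed by $m$ triggers with covariate $\epsilon'Te_1$. The number $T$ is chosen anew in each round, so large that the $|x_{i1}|$ of all earlier observations sum to at most $\kappa T/3$.

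The function $\tilde\psi_i(b)=\epsilon\psi_i(\epsilon b)$ is a selection of subgradients of $b\mapsto\ell_i(\epsilon b)$. Its mean is $-g(s)$ at $b=-2a$ and $g(-ts)$ at $b=2at$. With probability at least $1-C/k^2-e^{-k}$, both of the following occur.

(i) For each of these two values of $b$, all partial sums of $a\{\tilde\psi_i(b)-E\tilde\psi_i(b)\}$ over the levers of the stage are at most $k$ in absolute value. This follows from Kolmogorov's inequality.

(ii) In some round, all $m$ triggers have $\epsilon'Z_i>u_0$.

Let $n$ be the end of such a round. Use the coordinates $u=T\beta_1$ and $v=\beta_2$, and suppose $|v|<1$. The current levers have $\epsilon x_i^T\beta=\kappa u-av$. If $u\ge-3a/\kappa$, the earlier levers of the stage have $\epsilon x_i^T\beta>-2a$. In that region, the observations before this round therefore contribute at most $B+1+k$ to the derivative in the $v$ direction. At any point, increasing $u$ at speed $a/\kappa$ adds at most $1$ to their contribution.

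There are now three regions.

- If $u\ge u_0$, increase $v$ at unit speed. Since $\kappa u-av>2at$, the current levers contribute at most $-G+2k$. The derivative is at most $B+1+3k-G<0$.
- If $-3a/\kappa\le u<u_0$, move $(u,v)$ in direction $(a/\kappa,1)$. The current levers are unaffected, and the current triggers contribute at most $-\bar\tau ma/\kappa=-G$. The derivative is at most $B+2+k-G<0$.
- If $u<-3a/\kappa$, move in direction $(a/\kappa,0)$. Since $\kappa u-av<-2a$, the current levers contribute at most $2k$. The derivative is at most $1+2k-G<0$.

So no minimizer has $|\beta_2|<1$. By the Borel–Cantelli lemma, almost surely this happens in every sufficiently late stage.

*Case 3: (N.3) fails.* Put $\Lambda=1+2p/\bar\tau$. Within stage $k$, define a *block of level $d$ and weight $w$* recursively. A block of level $1$ is the single covariate $we_1$. A block of level $d\ge2$ starts with $w(e_d-\theta e_{d-1})$, where $\theta\ge1$ is so large that $w\theta$ exceeds the sum of all earlier $|x_{i,d-1}|$. It continues with $k$ blocks of level $d-1$, of weights $\Lambda^jw\theta$ for $j=1,\dots,k$. Stage $k$ is one block of level $p$ and weight $\Lambda^k$.

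Let $n$ be the index of a level 1 observation in stage $k$. Let $x^{(1)},\dots,x^{(p)}$ be the first covariates of the $p$ blocks containing it. Denote their weights by $w_d$, and their positions in their parent blocks by $j_1,\dots,j_{p-1}$. For any $\beta$,
$$w_1\beta_1=x^{(1)T}\beta,\qquad w_d\beta_d=x^{(d)T}\beta+\Lambda^{-j_{d-1}}w_{d-1}\beta_{d-1}\quad(d\ge2).\tag{2.5}$$
Hence $w_d|\beta_d|\le\sum_l|x^{(l)T}\beta|$. Since $w_d\ge\Lambda^k$, the design is identifying and $\lambda_{\min}(S_n)\to\infty$.

By construction, the $|x_{id}|$ of all other observations up to time $n$ sum to at most $w_d/(\Lambda-1)$. Let $\beta^*$ fit the $p$ selected observations exactly. Then
$$L_n(\beta)-L_n(\beta^*)\ge\Big(\bar\tau-\frac p{\Lambda-1}\Big)\sum_l|x^{(l)T}(\beta-\beta^*)|,$$
so $\beta^*$ is the unique minimizer.

By (2.5), $\beta_p^*=y+Z_n/\Lambda^{k+j_1+\dots+j_{p-1}}$, where $y$ depends only on earlier errors. Treat $|y|\le2$ and $|y|>2$ separately. For large $k$, this shows that the conditional probability of $|\beta^*_p|\ge1$ given the past is at least $P(|Z|>3\Lambda^{pk})$. Stage $k$ contains $k^{p-1}$ such indices, and
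$$\sum_kk^{p-1}P(|Z|>3\Lambda^{pk})=\infty$$
because (N.3) fails. Lévy's conditional Borel–Cantelli lemma completes the proof. □

If $D(2)<\infty$, then $D(1)D(t)$ is submultiplicative by (2.3). Hence the limit
$$\alpha^*=\lim_{t\to\infty}\frac{\log D(t)}{\log t}$$
exists and is finite. It is a two-sided version of the upper Matuszewska index (Bingham, Goldie and Teugels, 1987). We can now state the main theorem.

**Theorem 2.3.** *Assume (A.1). Let $p\ge2$, and let $F$ be any distribution with unique $\tau^{th}$ quantile $0$. If (N.1) fails or $D(2)=\infty$, then $F$ is not safe in dimension $p$. Otherwise the following hold.*

*(a) $F$ is safe if $E|Z|^r<\infty$ for some $r>\alpha^*$, and is not safe if $E|Z|^r=\infty$ for some $0<r<\alpha^*$. In particular, $F$ is safe if it has all moments.*

*(b) If $D(t)\asymp t^\alpha$ with $\alpha>0$, then $F$ is safe if and only if $P(|Z|>t)=O(t^{-\alpha})$.*

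*(c) If $D$ is bounded, which means that $F(0-)<\tau<F(0)$, then $F$ is safe if and only if $E(\log^+|Z|)^p<\infty$.*

*Proof.* All the negative statements follow from Theorem 2.2.

For the positive statements in (a) and (b), take $\gamma(s)=\max\{g(s),g(-s)\}$. Then (A.2) holds because of (N.1) and $D(1)<\infty$. Also $\gamma(ts)\le D(t)\gamma(s)$, so (A.3)(a) holds with exponent $r$ or $\alpha$ respectively.

For (c), letting $t\to\infty$ in $g(s)\ge g(-ts)/D(t)$ shows that bounded $D$ forces $\inf_{s\ne0}g(s)>0$. The converse is clear, and we may take $\gamma\equiv1$. In each case Theorem 2.1 applies. □

## 3. Examples

The table in the introduction is the following special case.

**Proposition 3.1.** *Assume (A.1) and let $p\ge2$. Suppose that $F(s)-\tau\asymp s^{\alpha_+}$ and $\tau-F(-s)\asymp s^{\alpha_-}$ on $(0,1]$, where $\alpha_\pm\ge0$. Then $F$ is safe in dimension $p$ if and only if $\alpha_+=\alpha_-=\alpha\le1$ and*
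$$P(|Z|>t)=O(t^{-\alpha})\ \text{ when }\alpha>0,\qquad E(\log^+|Z|)^p<\infty\ \text{ when }\alpha=0.$$
*For such a safe $F$, the posterior under a given design is almost surely consistent if and only if*
$$\sum_i|x_i^Th|^{1+\alpha}=\infty\qquad\text{for every }h\ne0.\tag{3.1}$$

*Proof.* If $\alpha_+\ne\alpha_-$, then $D(1)=\infty$. Otherwise $g(s)\asymp\min(|s|,1)^\alpha$. In that case $D(t)\asymp t^\alpha$, (N.1) means $\alpha\le1$, and (1.3) is equivalent to (3.1). Now apply Theorems 2.3 and 2.1. □

### 3.1 Example 1: A positive continuous density

Here $\alpha=1$, and (3.1) says that $\lambda_{\min}(S_n)\to\infty$. Normal, gamma and Cauchy errors, shifted to have $\tau^{th}$ quantile $0$, are safe. Student errors are safe exactly when they have at least one degree of freedom. Theorem 2.1 also covers scale models in which these safe errors are multiplied by factors bounded away from $0$ and $\infty$.

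### 3.2 Example 2: Poles and atoms

Take $\tau=1/2$ and $Z=V|V|$, where $V$ is standard Cauchy. Then $\alpha=1/2$ and $P(|Z|>t)\asymp t^{-1/2}$, so this law is safe. The Student law with $1/2$ degree of freedom has tails of the same order and is not safe.

For lattice errors with $F(0-)<\tau<F(0)$, safety depends on the dimension. If $P(|Z|>t)\asymp(\log t)^{-r}$ as $t\to\infty$, the law is safe in dimension $p\ge2$ exactly when $p<r$.

### 3.3 Example 3: A one-sided pole

Take $\tau=1/2$, and let $U$ be uniform on $(0,1)$. The symmetric laws of $\pm U$ and $\pm U^2$ are both safe. Now let $Z$ equal $-U$ or $U^2$, each with probability $1/2$. This law is supported on $[-1,1]$ and has density at least $1/4$ there. It is not safe, because $\alpha_-=1$ and $\alpha_+=1/2$.

## 4. Extending the results to bounded covariates

The designs in Cases 2 and 3 of Theorem 2.2 are unbounded. With bounded covariates the tail conditions disappear, but the failure in Example 3 remains. Part (b) below uses only the linear lower bound that appears in Sriram and Ramamoorthi (2018, Assumption 2a).

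**Theorem 4.1.** *Assume (A.1).*

*(a) Suppose the design is bounded and identifying, and (A.2) holds with $\gamma(2s)\le C\gamma(s)$ for all $s$. Then the posterior is almost surely consistent.*

*(b) Suppose the design is bounded, and $\operatorname{sign}(s)\{F_i(s)-\tau\}\ge c\min(|s|,1)$ for all $i$ and $s\ne0$. If $\lambda_{\min}(S_n)/\log\log n\to\infty$, then the posterior is almost surely consistent.*

*(c) Suppose the errors are i.i.d., with $\tau-F(-s)\asymp s$ and $F(s)-\tau\ge cs^\alpha$ on $(0,1]$ for some $0\le\alpha<1$. Then there is a bounded design in $\mathbb R^2$ with $\liminf\lambda_{\min}(S_n)/\log\log n>0$ under which the posterior is almost surely inconsistent.*

*Proof.* (a) Clip the errors at $\pm(1+\sup\|x_i\|)$. This leaves $L_n$ unchanged on the unit ball. The clipped errors satisfy (A.2) and (A.3)(a), with a function comparable to $\gamma$ and some $\alpha>0$. By the proof of Theorem 2.1, their sets $\mathcal N_n(r)$ shrink to $0$. By convexity, these sets eventually coincide with those of the original problem.

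(b) Group the indices $n$ by the integer $j$ for which $2^j\le\det S_n<2^{j+1}$. If $N$ is the last index in the group of $n$, then $S_N\le2S_n$. Apply Lemma 2.3 to each coordinate of $(S_N^{-1/2}x_i)_{i\le N}$, with $t=\sqrt{\log j}$. The exceptional probabilities are summable over $j$, and $j\le C\log n$. Integrating along rays from $0$ shows that almost surely, for large $n$ and all $\beta$,
$$|L_n(\beta)-EL_n(\beta)|\le C(\beta^TS_n\beta\,\log\log n)^{1/2}.$$
On the unit ball, $EL_n(\beta)\ge c\beta^TS_n\beta$. Hence the minimum of $L_n$ over any sphere $\|\beta\|=\varrho\le1$ tends to infinity, while $L_n(0)=0$. Lemma 2.1(a) applies.

(c) Let $\xi_i=I_{Z_i<0}-\tau$, which has mean zero. For small constants $c_1,c_2>0$ and $j\ge2$, put
$$a_j=c_2(2^{-j}\log j)^{1/2},\qquad G_j=c_1c_2\log j,\qquad M_j=\Big\lceil\frac j{a_jg(a_j)}\Big\rceil.$$
Round $j$ first adds copies of $(0,1)$ until their total number is $\lfloor G_j/2\rfloor$. It then adds a set $I_j$ of $M_j$ levers $(1,-a_j)$. Finally it adds triggers $(-1,0)$ until their total number is $2^j$. The first $j$ rounds contain at most $C^j$ observations, which gives the eigenvalue bound.

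Since $M_ja_j^2$ decays geometrically, the variable
$$\Xi=\sum_ja_j\Big(\Big|\sum_{I_j}\xi_i\Big|+\Big|\sum_{I_j}\psi_i(-2a_j)\Big|+\Big|\sum_{I_j}\{\psi_i(a_j)-g(a_j)\}\Big|\Big)$$
has finite mean.

Take $c_1$ small. By the law of the iterated logarithm, infinitely many rounds $j$ contain a trigger time $n$ at which the sum of $\xi_i$ over all triggers so far exceeds $2c_1(2^j\log j)^{1/2}$. Now take $c_2$ small. By Chebyshev's inequality and the Borel–Cantelli lemma, eventually at most $c_1(2^j\log j)^{1/2}$ of the first $2^j$ triggers have $Z_i\in(-2a_j,0)$.

Write $\beta=(u,v)$. At the times $n$ just found, the trigger part of $L_n$ therefore has slope at most $-G_j/a_j$ on $u<2a_j$. Let $|v|<1$ and let $j$ be large.

- If $u\le-a_j$, use $\ell_i(b)\ge b\xi_i$ for the levers. This gives $L_n(u,v)\ge(|u|/a_j)(G_j/2-2\Xi)>0=L_n(0)$.
- If $-a_j<u<2a_j$, then $u-a_lv>-2a_l$ for all $l\le j$. The derivative in direction $(a_j,1)$ is at most $-G_j/2+\Xi<0$.
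- If $u\ge2a_j$, then also $u-a_jv>a_j$. The derivative in direction $(0,1)$ is at most $-j+G_j/2+\Xi<0$.

Thus infinitely often no minimizer has $|v|<1$, and Lemma 2.1(c) applies. □

## 5. Conclusion

Kullback–Leibler identification does not by itself make the ALD posterior consistent. For it to do so under every design, the error distribution must grow at least linearly at its quantile and be doubling there. Its tails must also be light enough relative to the doubling exponent. Under (A.2) and (A.3), identification is both necessary and sufficient for consistency, design by design.

One boundary case remains open. When $D(t)$ is not comparable to a power, Theorem 2.3 determines the critical moment $\alpha^*$ but not the exact tail condition at that moment. Our counterexamples use designs without an intercept, and we have not shown that the necessary conditions are unchanged when one is required. We have also kept $\sigma$ fixed, and (A.1) asks more of the prior than the support condition of Sriram, Ramamoorthi and Ghosh (2011).

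## APPENDIX

**Proof of Lemma 2.1.** Let $V$ be $\mathbb R^p$ or $U$. Put $G=(L_n-\min_VL_n)/\sigma$, and let $v(t)$ be the volume of $\{\beta\in V:G\le t\}$. By convexity, $v(t)\le\max(1,t^p)v(1)$. Hence
$$\int_{V\cap\{G\ge t\}}e^{-G}\le v(1)\int_t^\infty\max(1,s^p)e^{-s}\,ds,\qquad\int_{V\cap\{G\le1\}}e^{-G}\ge v(1)/e.$$

For (a), take $V=\mathbb R^p$. Eventually $\pi$ is bounded below on $\{G\le1\}$, so $\limsup_n\Pi_n(G\ge t)\to0$ as $t\to\infty$. For each fixed $t$, the set $\{G\le t\}$ shrinks to $0$.

For (b), take $V=U$. The set $\{(3z+\beta)/4:\beta\in U,\ G(\beta)\le1\}$ lies in $U$ and has volume $4^{-p}v(1)$. Its points have norm at least $\varrho/8$ and satisfy $G\le1+w/\sigma$. Since $\int_Ue^{-G}\le Cv(1)$, the bound follows.

For (c), suppose a global minimizer has norm at least $\varrho/2$. Then so does some minimizer over $U$. Indeed, a minimizer interior to $U$ is global, and the global minimizers form a convex set. Apply (b) with $w=0$ and arbitrarily small $\varrho$. □

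**Proof of Lemma 2.2.** Assume $A\ge1$. First fix $\beta$ with $Q_I(\beta)\le MA$, where $M$ is a constant, and put $b_i=x_i^T\beta$. Subadditivity of $\rho$ shows that
$$\zeta_i:=\rho(-b_i)-\ell_i(b_i)\in[0,\min(|Z_i|,|b_i|)].$$
By (2.1), $|b_i|\le CA$. Treating $|b_i|\le1$ and $|b_i|>1$ separately gives, for $r\ge2$,
$$\sum_iE\zeta_i^r\le CA\,\sup_iE\min(1+|Z_i|,A)^{r-1}.$$

Under (A.3)(b), Chebyshev's inequality now gives, for each $\delta>0$,
$$P(|L_I(\beta)-EL_I(\beta)|>\delta A)\le C_\delta H_0(A).\tag{$*$}$$
Under (A.3)(a), we have $\sum E\zeta_i^2\le CA^{2-\min(\alpha,1)/2}$, and $\sum E\zeta_i^r\le CA^{r-\alpha}$ for $r\ge2+\alpha$. The inequality of Rosenthal (1970) states that
$$E\Big|\sum(\zeta_i-E\zeta_i)\Big|^r\le C_r\Big\{\Big(\sum E\zeta_i^2\Big)^{r/2}+\sum E\zeta_i^r\Big\}.$$
With $r$ large, this gives $(*)$ again.

We make the bound uniform by the convexity argument of Pollard (1991). Restrict to the span of $\{x_i:i\in I\}$, of dimension $d$, so that $K=\{Q_I\le A\}$ is a body. In the coordinates of an Auerbach basis, $K\subset[-1,1]^d\subset dK$. By (2.1), $0\le EL_I\le Q_I\le MA$ on $[-3,3]^d$ for a constant $M$. Hence $EL_I$ is $MA$-Lipschitz on $[-2,2]^d$ in the supremum norm.

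By $(*)$, with the required probability $|L_I-EL_I|\le\delta A$ on the grid of mesh $1/k$ in $[-2,2]^d$. Convexity on each cell then gives $L_I\le EL_I+(\delta+M/k)A$ on that cube. For $\beta\in K$ with nearest grid point $z$,
$$L_I(\beta)\ge2L_I(z)-L_I(2z-\beta)\ge EL_I(\beta)-(3\delta+4M/k)A.$$
Choose $\delta$ and $k$ so that $3\delta+4M/k\le\varepsilon$. □

**Proof of Lemma 2.3.** We may assume that there are finitely many observations. The sets $\{(i,z):i\le n,\ z-\theta_i\le x_i^T\beta\}$ form a VC class whose dimension is bounded in terms of $p$. The covering numbers of such a class in $L_2(\mu)$ are at most $(C/\varepsilon)^C$ for every probability measure $\mu$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

Take $\mu$ proportional to $\sum a_i^2\delta_{(i,Z_i)}$. Symmetrization and Dudley's entropy bound show that the supremum has expectation at most $C$. Changing $Z_i$ changes the supremum by at most $|a_i|$. The bounded differences inequality (McDiarmid, 1989) then bounds the probability of exceeding the mean by $t$ by $e^{-2t^2}$. □

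**Proof of Lemma 2.4.** Put $\nu=\alpha/(1+\alpha)$. Each $O_J$ is even and continuous. By (2.1),
$$O_J(\beta+\beta')\le C\{O_J(\beta)+O_J(\beta')\},\qquad\lambda^\nu O_J(\beta)\le O_J(\lambda\beta)\le C\lambda^\alpha O_J(\beta)\quad(\lambda\ge1).$$
Moreover, the value of $O_J$ at a convex combination of points is at most the sum of its values at those points.

We use induction on $d$. For $d=0$, take the empty family. For $d\ge1$, put $k_0=0$, and let $k_{l+1}$ be the first $n>k_l$, if there is one, for which
$$\{O_{(k_l,n]}\le t\}\subset\{O_{[1,k_l]}\le t\}.$$
Thus $k_1=1$. Put all the intervals $(k_l,k_{l+1}]$ into $\mathcal J$.

Let $I_l$ be the set of indices strictly between $k_l$ and $k_{l+1}$, or $(k_l,N]$ if $k_{l+1}$ does not exist. If $I_l$ is non-empty, the inclusion fails at its last index. So there is $h$ with
$$O_{I_l}(h)\le t<O_{[1,k_l]}(h).$$
Let $\mathcal H$ be the convex hull of $\{O_{[1,k_l]}\le2t\}$, which is a symmetric neighbourhood of $0$. By Carathéodory's theorem, $O_{[1,k_l]}\le2(d+1)t$ on $\mathcal H$. Hence $\lambda h\notin\mathcal H$ for $\lambda=\{2(d+1)\}^{1/\nu}$. By separation, there is a linear functional $f$ with $f(h)=1$ and $|f|\le\lambda$ on $\mathcal H$.

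Choose a constant $C'$ such that, for any $J\subset I_l$ and $|s|\le\lambda$, the bound $O_J(\beta)\le t$ implies $O_J(\beta-sh)\le C't$. Apply the induction hypothesis on $\ker f$, to the indices in $I_l$, at level $C't$. Add the resulting intervals to $\mathcal J$. Every index now lies in at most $d$ members of $\mathcal J$.

Suppose $\beta$ satisfies the hypothesis of the lemma at time $n$. Let $l$ be the largest integer with $k_l\le n$. Since $O_{(k_{l-1},k_l]}(\beta)\le t$, the defining inclusion gives $O_{[1,k_l]}(\beta)\le2t$. This settles the case $n=k_l$.

If $n>k_l$, write $\beta=sh+\beta'$ with $s=f(\beta)$. Then $|s|\le\lambda$ and $\beta'\in\ker f$. The point $\beta'$ satisfies the inductive constraints up to time $n$ at level $C't$, so $O_{(k_l,n]}(\beta')\le Ct$. Also $O_{I_l}(sh)\le Ct$. It follows that $O_{[1,n]}(\beta)\le Ct$, with a larger constant. □
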